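# Representer theorems for kernel sum-of-squares with operator penalties across different kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel sum-of-squares (kSoS) models can learn the two sides of a conformal prediction band, and a penalty on the difference of the two operators moves the band from asymmetric to symmetric. The representer theorems of Allain, Da Veiga and Staber allow either different kernels or such a penalty, but not both. We treat both at once, for arbitrary losses and a large class of coupled spectral regularizers. First, for any two kernels and any dictionary of functions, we compute the exact worst-case price of restricting the problem to that dictionary. The existing theorems are the case where this price vanishes. Second, for kernels with equivalent norms, we construct a dictionary that is exactly minimax and whose price decays exponentially with its size. For Matérn kernels with different lengthscales in dimension at least two, we prove that $(1+o(1))\,n\log(1/\varepsilon)/\gamma$ functions are necessary and sufficient for relative accuracy $\varepsilon$, for every set of $n$ distinct inputs and with an explicit constant $\gamma$. Finally, finite-rank solutions have an exact representation once the dictionary may depend on the responses.

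## 1. Introduction

Split conformal prediction gives valid marginal coverage for any score, but the shape of the band depends entirely on that score. It is therefore natural to learn the score, which means learning non-negative functions. The kSoS framework of Marteau-Ferey et al. (2020) parameterizes such functions by positive semidefinite (PSD) operators on a reproducing kernel Hilbert space (RKHS). It has been applied to symmetric bands by Allain et al. (2025) and to asymmetric bands by Allain et al. (2026a).

The latter work has two useful features. Each side of the band can have its own kernel, and an *operator penalty* can pull the two sides together on the whole input domain. However, these features exclude each other. The generalized representer theorem (Allain et al., 2026b, Theorem 2) handles several RKHSs, but the operators may interact only through their values on the training set. The operator penalty is defined, and reduced to finite dimension, only when the two RKHSs coincide. The proofs rely on an orthogonal projection, and with two inner products no single projection decreases both norms in general.

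**Contributions.** Section 2 recalls the existing results. In Section 3 we formulate coupled problems on different RKHSs and obtain the following.

- A representer theorem with the best possible constant for every dictionary (Theorem 3.3). It contains the representer theorems above, needs no convexity, and preserves hard coverage constraints exactly.
- An explicit dictionary of size $nN$ that no dictionary of size less than $n(N+1)$ beats in the worst case (Theorem 3.5).
- The sharp asymptotic dictionary size for the band problem with Matérn kernels (Theorem 3.7). In particular, no finite dictionary chosen from the inputs alone is exact.
- An exact representer theorem with data-driven kernels for finite-rank solutions (Theorem 3.8).

All proofs are in Appendix A.

## 2. Kernel sum-of-squares and symmetry penalties

**Asymmetric bands.** Let $X_1,\dots,X_n\in\mathcal X$ be the pre-training inputs and $r_i=Y_i-\widehat m(X_i)$ the residuals of a predictor. The calibrated band is
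$$[\widehat m-f_{\rm low}-\widehat q_\alpha,\ \widehat m+f_{\rm up}+\widehat q_\alpha].$$
Each of $f_{\rm low}$ and $f_{\rm up}$ has the form $f_{\mathcal A}(x)=\langle k(\cdot,x),\mathcal A\,k(\cdot,x)\rangle$, where $\mathcal A$ is a PSD operator on the real RKHS $\mathcal H_k$ of a kernel $k$.

**Existing representer theorems.** Consider $p$ operators on RKHSs with kernels $g_1,\dots,g_p$, a lower semicontinuous loss of the training values that is bounded below, and a separable regularizer $\sum_s\Omega_s(\mathcal A_s)$. Each $\Omega_s$ sums a non-decreasing, lower semicontinuous and coercive function over the singular values. Allain et al. (2026b, Theorem 2) show that some minimizer has each $\mathcal A_s$ supported on $\operatorname{span}\{g_s(\cdot,X_i)\}_i$. For a single kernel, Allain et al. (2026a, Theorem 3.3) also allow an elastic-net penalty on $\mathcal A_{\rm low}-\mathcal A_{\rm up}$. These results extend Marteau-Ferey et al. (2020), who built on Abernethy et al. (2009).

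**Several norms on one function.** For linear models, regularizing with a sum of RKHS norms amounts to changing the kernel (Borgwardt et al., 2005). This does not suffice for operators, because different squares may need different mixtures of the norms.

Our tools come from two other areas. The first is interpolation of Hilbert spaces. We need an interpolation operator that is bounded in two norms simultaneously. For one training point, its existence is essentially the dual form of the theorem of Ameur (2003). We prove the version we need as an auxiliary result.

The second is rational approximation. Zolotarev nodes are an established choice for reduced bases and rational Krylov methods (Danczul & Schöberl, 2019; Massei & Robol, 2019). The scalar estimate behind our upper bound is of the same type as those of Beckermann et al. (2021) for Markov functions.

## 3. Coupled kernel SoS on different RKHSs

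### 3.1. Learning problem

Operators on different spaces cannot be subtracted, but their symbols can. The *symbol* of a bounded self-adjoint operator $\mathcal A$ on $\mathcal H_k$ is
$$a(x,y)=\langle k(\cdot,x),\mathcal A\,k(\cdot,y)\rangle .$$
It determines $\mathcal A$, and $f_{\mathcal A}(x)=a(x,x)$. We have $\mathcal A\succeq0$ exactly when $a$ is a PSD kernel, which we write $a\succeq 0$. A finite sum $\sum_l u_l\otimes u_l$ has the same symbol $\sum_l u_l(x)u_l(y)$ in every RKHS containing the $u_l$.

Let $\sigma^k(a)$ be the sequence of singular values $\sigma_j=\inf\{\|\mathcal A-F\|:\operatorname{rank}F<j\}$. All its terms are $+\infty$ if $a$ is not a symbol on $\mathcal H_k$. Its $\ell^1$ and $\ell^2$ norms are $\|a\|_{\star,k}$ and $\|a\|_{F,k}$. For an RKHS or a finite-dimensional function space $V$, $\mathcal S_+(V)$ denotes the symbols of PSD operators on $V$.

With non-negative weights and a kernel $k$ that measures asymmetry, the band problem is
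$$
\begin{aligned}
J^\star=\inf_{a_{\rm low},\,a_{\rm up}}\ &\sum_{s\in\{\rm low,up\}}\Big(\frac bn\sum_{i=1}^n a_s(X_i,X_i)+\lambda_{s1}\|a_s\|_{\star,k_s}+\lambda_{s2}\|a_s\|_{F,k_s}^2\Big)\\
&+\lambda_{\rm pen1}\|a_{\rm low}-a_{\rm up}\|_{\star,k}+\lambda_{\rm pen2}\|a_{\rm low}-a_{\rm up}\|_{F,k}^2\\
\text{s.t. }\ &a_s\in\mathcal S_+(\mathcal H_{k_s}),\qquad a_{\rm low}(X_i,X_i)\ge-r_i,\quad a_{\rm up}(X_i,X_i)\ge r_i,\quad i\in[n].
\end{aligned}\tag{1}
$$
For $k_{\rm low}=k_{\rm up}=k$ this is the problem of Allain et al. (2026a). In all cases the penalty controls asymmetry everywhere, since $|f_{\rm low}(x)-f_{\rm up}(x)|\le k(x,x)\|a_{\rm low}-a_{\rm up}\|_{F,k}$.

**Kernels.** Fix two kernels $k_0,k_1$, with RKHSs $\mathcal H_0,\mathcal H_1$. For $0<t<1$, let $k_t$ be the reproducing kernel of $\mathcal H_t=\mathcal H_0\cap\mathcal H_1$ with the norm
$$\|u\|_t^2=(1-t)\|u\|_0^2+t\|u\|_1^2 .$$
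For stationary kernels on $\mathbb R^d$, its spectral density is $\hat k_t=((1-t)/\hat k_0+t/\hat k_1)^{-1}$.

We call a kernel $k$ *intermediate* if $\mathcal H_k$ is an exact interpolation space. This means that $\mathcal H_0\cap\mathcal H_1\subset\mathcal H_k\subset\mathcal H_0+\mathcal H_1$, and that every linear map on $\mathcal H_0+\mathcal H_1$ that is a contraction of both $\mathcal H_0$ and $\mathcal H_1$ is a contraction of $\mathcal H_k$.

**Proposition 3.1 (Intermediate kernels).** *For $t\in[0,1]$, all positive multiples of $k_t$ and of $(1-t)k_0+tk_1$ are intermediate. Consider on $\mathbb R^d$ the Matérn family $\hat k=(1+\theta^2|\omega|^2)^{-\beta}$, with fixed $\beta=\nu+d/2\ge1$, or the Gaussian family $\hat k=e^{-\theta^2|\omega|^2}$. If $k_0,k_1$ have lengthscales $\theta_0<\theta_1$, every member with $\theta\in[\theta_0,\theta_1]$ is intermediate.*

Two reference kernels thus cover any number of lengthscales.

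**Losses and regularizers.** Let $g_1,\dots,g_p$ be intermediate and $\mathcal S=\prod_s\mathcal S_+(\mathcal H_{g_s})$. The *training values* of $a\in\mathcal S$ are the numbers $a_s(X_i,X_j)$. A *loss* $L$ is any function of the training values with range in $\mathbb R\cup\{+\infty\}$. For $w\in\mathbb R^p$, put $w\cdot a=\sum_sw_sa_s$.

**Definition 3.2.** We write $\tilde a\trianglelefteq a$ if, for every $w\in\mathbb R^p$ and every intermediate $k$,
$$\sigma^k(w\cdot\tilde a)\le\sigma^k(w\cdot a)\ \text{ termwise},\qquad w\cdot a\succeq0\ \Longrightarrow\ w\cdot\tilde a\succeq0 .\tag{2}$$
A regularizer $\Omega:\mathcal S\to[0,+\infty]$ is *admissible* if $\tilde a\trianglelefteq a$ implies $\Omega(\tilde a)\le\Omega(a)$.

This class contains the separable spectral regularizers and the regularizer of (1). It also contains rank penalties on operators or their differences, and nesting constraints $a_1\preceq\dots\preceq a_p$ between bands with different kernels.

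### 3.2. Representer theorem

A *dictionary* is a finite-dimensional subspace $V\subset\mathcal H_0+\mathcal H_1$. We put $\mathcal S_V=\prod_s\mathcal S_+(V\cap\mathcal H_{g_s})$. With $\Pi_t$ the orthogonal projection of $\mathcal H_t$ onto $V\cap\mathcal H_t$, define
$$\mathbf K_t=\big(k_t(X_i,X_j)\big)_{ij},\qquad \mathbf K_t^V=\big(\langle k_t(\cdot,X_i),\Pi_t\,k_t(\cdot,X_j)\rangle_t\big)_{ij}\preceq \mathbf K_t .$$

**Theorem 3.3 (Representer theorem).** *Let $k_0,k_1$ be arbitrary kernels, $V$ a dictionary and $c\ge1$. The following are equivalent.*

*(a) $\mathbf K_t\preceq c\,\mathbf K_t^V$ for all $t\in[0,1]$.*

*(b) For all $p$, all intermediate $g_1,\dots,g_p$ and all $a\in\mathcal S$, some $\tilde a\in\mathcal S_V$ has the same training values as $a$ and satisfies $\tilde a\trianglelefteq c\,a$.*

*(c) For all $p$, all intermediate $g_1,\dots,g_p$, every loss $L$ and every admissible $\Omega$,*
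$$\inf_{a\in\mathcal S_V}\ L(a)+\Omega(a)\ \le\ \inf_{a\in\mathcal S}\ L(a)+\Omega(c\,a).\tag{3}$$

*The left infimum is attained if $L$ is lower semicontinuous and bounded below, and $\Omega$ is lower semicontinuous on $\mathcal S_V$ with bounded sublevel sets.*

We write $c(V)$ for the smallest such $c$, or $+\infty$ if there is none. It does not depend on the number of operators, and it is determined by a one-parameter family of $n\times n$ matrices.

If $k_0=k_1$ and $V=\operatorname{span}\{k_0(\cdot,X_i)\}_i$, then $c(V)=1$. This gives the representation in Allain et al. (2026a, Theorem 3.3). Applying (b) in this way to each operator separately gives Allain et al. (2026b, Theorem 2) for arbitrary kernels $g_1,\dots,g_p$. Likewise, groups of operators that interact only through the loss can each use their own reference pair.

### 3.3. Optimal dictionaries

**Assumption 3.4.** $\mathcal H_0=\mathcal H_1$ as sets, and $\|u\|_0^2\le\|u\|_1^2\le\kappa\|u\|_0^2$ for some $\kappa>1$.

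Rescaling a kernel does not change $c(V)$, so this covers every pair of equivalent norms. Matérn kernels satisfy it with $\kappa=(\theta_1/\theta_0)^{2\beta}$.

We use the Zolotarev number
$$Z_N(\kappa)=\min_{\ell_1,\dots,\ell_N>0}\ \max_{1\le\ell\le\sqrt\kappa}B(\ell)^2,\qquad B(\ell)=\prod_{j=1}^N\frac{\ell-\ell_j}{\ell+\ell_j}.$$
The following facts are classical (Akhiezer, 1990; Beckermann & Townsend, 2017, Section 3). Let $\mathsf K$ be the complete elliptic integral of the first kind, as a function of the modulus, and let $\varkappa=\sqrt{1-1/\kappa}$. The minimum is attained at the distinct points
$$\ell_j=\sqrt\kappa\,\operatorname{dn}\big(\tfrac{2j-1}{2N}\mathsf K(\varkappa),\varkappa\big)\in(1,\sqrt\kappa).$$
For this choice, $B^2=Z_N$ at $N+1$ points of $[1,\sqrt\kappa]$ that interlace the $\ell_j$. Moreover,
$$e^{-\gamma N}\le Z_N\le4e^{-\gamma N},\qquad \gamma=\gamma(\kappa)=\frac{2\pi\,\mathsf K(\kappa^{-1/2})}{\mathsf K(\varkappa)}\ge\frac{2\pi^2}{\log(16\kappa)}.\tag{4}$$
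Set $t_j=(\ell_j^2-1)/(\kappa-1)$ and
$$V_N=\operatorname{span}\{k_{t_j}(\cdot,X_i):i\in[n],\,j\in[N]\},\qquad c_N=\Big(\frac{1+Z_N}{1-Z_N}\Big)^2 .$$

**Theorem 3.5 (Minimax dictionary).** *Under Assumption 3.4, $c(V_N)\le c_N$ for all inputs. Conversely, for all $n,N\ge1$ and $\kappa>1$, there are kernels satisfying Assumption 3.4 and $n$ inputs such that $c(V)\ge c_N$ for every dictionary with $\dim V<n(N+1)$.*

Let $J_V$ be the value of (1) when both symbols are restricted to $\mathcal S_+(V)$.

**Corollary 3.6 (Error bounds).** *Let Assumption 3.4 hold, let $k_{\rm low},k_{\rm up},k$ be intermediate, and let $k_0(X_i,X_i)>0$ for all $i$. If $0<\varepsilon\le1$ and $N\ge\log(64/\varepsilon)/\gamma$, then for all weights and residuals*
$$J^\star\le J_{V_N}\le(1+\varepsilon)J^\star .$$
*If $\lambda_{\rm low2},\lambda_{\rm up2}>0$, both problems have unique solutions. The corresponding functions $f_s^\star$ and $\widehat f_s$ satisfy*
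$$|\widehat f_s(x)-f_s^\star(x)|\le k_s(x,x)\sqrt{\varepsilon J^\star/\lambda_{s2}},\qquad x\in\mathcal X,\ s\in\{\rm low,up\}.$$

The restricted problem is a semidefinite program in two matrices of order at most $nN$. Indeed, if $a$ has coefficient matrix $\mathbf B$ in a basis of $V_N$ with Gram matrix $\boldsymbol\Gamma_k$ in $\mathcal H_k$, its singular values are those of $\boldsymbol\Gamma_k^{1/2}\mathbf B\boldsymbol\Gamma_k^{1/2}$.

For example, take Matérn $5/2$ kernels with $d=2$ and $\theta_1=2\theta_0$. By (4), $N=5$ gives a relative gap of at most $c_5^2-1<10^{-4}$, whatever $n$ is. The same dictionary serves all lengthscales in $[\theta_0,\theta_1]$ and all penalty weights.

The lower bound of Theorem 3.5 uses specially constructed kernels and general losses. The next result shows that the rate, including its constant, is also sharp for the band problem itself.

**Theorem 3.7 (Dictionary size for Matérn bands).** *Let $d\ge2$ and let $X_1,\dots,X_n\in\mathbb R^d$ be any distinct points. Let $k_{\rm low}=k=k_0$ and $k_{\rm up}=k_1$ be Matérn kernels of equal smoothness with $\theta_0<\theta_1$, and put $\kappa=(\theta_1/\theta_0)^{2\beta}$. Let $M(\varepsilon)$ be the least dimension of a dictionary such that $J_V\le(1+\varepsilon)J^\star$ for all residuals and weights. Then*
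$$M(\varepsilon)=(1+o(1))\,\frac{n\log(1/\varepsilon)}{\gamma(\kappa)}\qquad(\varepsilon\to0).$$
*The same holds if only the residuals vary, with the weights fixed at $\lambda_{\rm low1}=\lambda_{\rm up2}=\lambda_{\rm pen1}=1$, $b=\lambda_{\rm low2}=\lambda_{\rm up1}=0$ and any $\lambda_{\rm pen2}\ge0$.*

### 3.4. Exact representation with data-driven nodes

Theorem 3.7 rules out an exact finite dictionary that ignores the residuals. Exactness can be recovered by letting the nodes depend on them. For $\mathbf t\in[0,1]^N$, let $V(\mathbf t)$ be the span of the functions $k_{t_j}(\cdot,X_i)$. A node repeated $m$ times contributes the derivatives $\partial_t^hk_t(\cdot,X_i)$ with $0\le h<m$. Thus $\dim V(\mathbf t)\le nN$.

**Theorem 3.8 (Exact representer theorem).** *Let Assumption 3.4 hold.*

*(a) Let $a\in\mathcal S_+(U)^p$ for a subspace $U\subset\mathcal H_0$ of dimension $N$. There are $\mathbf t\in[0,1]^N$ and $\tilde a\in\mathcal S_+(V(\mathbf t))^p$ with the same training values as $a$, such that (2) holds for all $w$ and all $k=k_t$, $t\in[0,1]$.*

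*(b) In Problem (1), let $k_{\rm low}=k=k_0$, $k_{\rm up}=k_1$, and $k_0(X_i,X_i)>0$ for all $i$. Suppose $\lambda_{\rm low2},\lambda_{\rm up2}>0$ and $\lambda_{\rm pen1}<\min(\lambda_{\rm low1},\lambda_{\rm up1})$. Then the ranges of the two optimal operators span a space of finite dimension $N$, and the solution lies in $\mathcal S_+(V(\mathbf t))^2$ for some $\mathbf t\in[0,1]^N$.*

### 3.5. Extensions

Gaussian kernels with different lengthscales violate Assumption 3.4, but finite dictionaries still suffice.

**Proposition 3.9 (Arbitrary pairs).** *For any two kernels, any inputs and any $\varepsilon>0$, some dictionary has $c(V)\le1+\varepsilon$. For two Gaussian kernels, distinct inputs and small $\varepsilon$, one can take*
$$\dim V=O\Big(n\log\frac1\varepsilon\,\log\frac{n}{\varepsilon\lambda_{\min}}\Big).$$
*Here $\lambda_{\min}$ is the least of the eigenvalues of $\mathbf K_0$ and $\mathbf K_1$, and the constant depends only on the kernels.*

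One may also need more than two reference kernels, for instance with unrelated anisotropic Matérn lengthscales. Let $k_0,\dots,k_m$ have the same RKHS as a set, with $\langle u,v\rangle_j=\langle u,T_jv\rangle_0$ and $I\preceq T_j\preceq\kappa I$. Define intermediate kernels using the maps that contract all $m+1$ norms.

**Proposition 3.10 (Any number of kernels).** *Let $W_N$ be the span of the functions $T_{j_1}\cdots T_{j_h}k_0(\cdot,X_i)$ with $0\le h<N$. Statements (b) and (c) of Theorem 3.3 hold for $W_N$ with*
$$c=\Big(\frac{1+\rho^{2N}}{1-\rho^{2N}}\Big)^2,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*For stationary kernels on $\mathbb R^d$, the $T_j$ commute and $\dim W_N\le n\binom{N+m-1}{m}$.*

## 4. Conclusion

Operator penalties can be combined with different kernels. The cost of the reduction to finite dimension is the explicit constant $c(V)$, and for equivalent norms a few kernels at Zolotarev nodes minimize it in the worst case. Three questions remain open. We have not shown that the sizes in Propositions 3.9 and 3.10 are optimal, we have not determined $M(\varepsilon)$ for $d=1$, and we do not know whether Theorem 3.8(b) holds for large $\lambda_{\rm pen1}$.

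## A. Proofs

Throughout, $Eu=(u(X_i))_{i\in[n]}$. For $h=\sum_i\alpha_ik_t(\cdot,X_i)$ we have
$$\alpha^\top\mathbf K_t\alpha=\|h\|_t^2,\qquad \alpha^\top(\mathbf K_t-\mathbf K_t^V)\alpha=\operatorname{dist}_t(h,V\cap\mathcal H_t)^2.\tag{5}$$
Under Assumption 3.4, there is an operator $0\preceq S\preceq I$ on $\mathcal H_0$ such that
$$\langle u,v\rangle_t=\langle u,G_tv\rangle_0,\qquad G_t=I+t(\kappa-1)S,\qquad k_t(\cdot,x)=G_t^{-1}k_0(\cdot,x).$$

### A.1. Proof of Proposition 3.1

The claim for $k_t$ follows from the definition of its norm. For $0<t<1$, the squared RKHS norm of $(1-t)k_0+tk_1$ is
$$\min\{\|u_0\|_0^2/(1-t)+\|u_1\|_1^2/t:\ u=u_0+u_1\},$$
and a common contraction does not increase it.

For the two families, write $\theta^2=(1-\vartheta)\theta_0^2+\vartheta\theta_1^2$. Then $\hat k_1\le\hat k\le\hat k_0$, which gives the inclusions. Also $1/\hat k=h(\hat k_0/\hat k_1)/\hat k_0$, with $h(x)=(1-\vartheta+\vartheta x^{1/\beta})^\beta$ in the Matérn case and $h(x)=x^\vartheta$ in the Gaussian case.

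Both functions are positive on $(0,\infty)$ and analytic off $(-\infty,0]$, with non-negative imaginary part on the upper half-plane. For the first, this holds because the base has argument in $[0,\pi/\beta)$. Such Pick functions have a representation
$$h(x)=\int_{[0,1]}\frac{x}{(1-y)x+y}\,d\mu(y)$$
with $\mu$ a positive measure (see Ameur, 2014, Section 1.3). By Tonelli's theorem, $\|u\|_k^2=\int\|u\|^2_{(1-y)k_0+yk_1}\,d\mu(y)$, and the first part concludes. ∎

### A.2. Proof of Theorem 3.3

Let $\mathcal H_0,\dots,\mathcal H_m$ be RKHSs and $V$ a finite-dimensional subspace of their sum. Given finite-dimensional subspaces $U_j\subset\mathcal H_j$, put $U=\sum_jU_j$. Let $\mathcal P$ be the affine set of linear maps $P:U\to V$ with $EP=E$ and $PU_j\subset\mathcal H_j$ for all $j$. Let $Q_j(P)$ be the symmetric operator on $(U_j,\langle\cdot,\cdot\rangle_j)$ with quadratic form $\|Pu\|_j^2-c\|u\|_j^2$.

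**Lemma A.1.** *Suppose that for all such $U_j$ and all positive definite operators $C_j$ on $U_j$, some $P\in\mathcal P$ satisfies $\sum_j\operatorname{tr}(C_jQ_j(P))\le0$. Then there is a linear map $P:\sum_j\mathcal H_j\to V$ with $EP=E$ that maps each $\mathcal H_j$ into itself with norm at most $\sqrt c$.*

*Proof.* Fix the $U_j$ and $\tau>0$. The function $\sum_j\operatorname{tr}e^{\tau Q_j(P)}$ is smooth and coercive on $\mathcal P$, so it has a minimizer $P_\tau$. Put $C_j=e^{\tau Q_j(P_\tau)}$. Then $P_\tau$ is a critical point on $\mathcal P$ of the convex function $P\mapsto\sum_j\operatorname{tr}(C_jQ_j(P))$, and hence minimizes it.

The hypothesis now gives $\sum_\lambda\lambda e^{\tau\lambda}\le0$, where $\lambda$ runs over the $D=\sum_j\dim U_j$ eigenvalues of the $Q_j(P_\tau)$. Each term is at least $-1/(e\tau)$, so every eigenvalue is at most $D/(e\tau)$. The $P_\tau$ therefore stay bounded as $\tau\to\infty$. Any limit point lies in $\mathcal P$ and has $Q_j\preceq0$ for all $j$.

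Choose such a map for each tuple $(U_j)$. The tuples are directed by inclusion. For fixed $u=\sum_ju_j$, the images of $u$ are eventually defined and bounded in the finite-dimensional space $V$. The pointwise limit along an ultrafilter containing the tails of this directed set has the required properties. ∎

**(a) ⇒ (b).** On $\mathcal H_t$, condition (a) reads $EE^*\preceq c\,(E\Pi_t)(E\Pi_t)^*$. By the factorization lemma of Douglas (1966), $E=E\Pi_tR$ for an operator $R$ with $\|R\|^2\le c$. Hence
$$\text{for each }u\in\mathcal H_t\text{ there is }v\in V\cap\mathcal H_t\text{ with }Ev=Eu\text{ and }\|v\|_t^2\le c\|u\|_t^2.\tag{6}$$

We check the hypothesis of Lemma A.1 with $m=1$. Through its spectral decomposition, regard $C_j$ as a PSD tensor in $U\otimes U$ with range $U_j$. For any decomposition $C_j=\sum_lz_l\otimes z_l$,
$$\operatorname{tr}(C_jQ_j(P))=\sum_l\big(\|Pz_l\|_j^2-c\|z_l\|_j^2\big).$$
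The tensor $C_0+C_1$ is positive definite on $U$. Simultaneous diagonalization gives a basis $(u_l)$ of $U$ and numbers $\tau_l\in[0,1]$ with
$$C_0=\sum_l(1-\tau_l)\,u_l\otimes u_l,\qquad C_1=\sum_l\tau_l\,u_l\otimes u_l .$$
Then $U_0=\operatorname{span}\{u_l:\tau_l<1\}$ and $U_1=\operatorname{span}\{u_l:\tau_l>0\}$, so $u_l\in\mathcal H_{\tau_l}$. Define $Pu_l$ by (6) with $t=\tau_l$. This gives $P\in\mathcal P$ and
$$\sum_j\operatorname{tr}(C_jQ_j(P))=\sum_l\big(\|Pu_l\|_{\tau_l}^2-c\|u_l\|_{\tau_l}^2\big)\le0 .$$

Now let $P$ be the global map given by the lemma. Its restriction $P_k$ to any intermediate space has norm at most $\sqrt c$. Put $k_+=k_0+k_1$. The inclusion $\iota:\mathcal H_k\to\mathcal H_{k_+}$ is bounded by the closed graph theorem, and $\mathcal A$ has the same symbol as $\iota\mathcal A\iota^*$. All symbols under consideration are therefore symbols on $\mathcal H_{k_+}$.

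On $\mathcal H_{k_+}$, the map $\mathcal A\mapsto P\mathcal AP^*$ defines a linear map $a\mapsto\tilde a$ of symbols that preserves positivity. It preserves training values because $P^*k_+(\cdot,X_i)=k_+(\cdot,X_i)$.

If $a$ is the symbol of $\mathcal A$ on an intermediate $\mathcal H_k$, then $P\iota=\iota P_k$ shows that $\tilde a$ is the symbol of $P_k\mathcal AP_k^*$. This operator has range in $V\cap\mathcal H_k$, and its singular values are at most $c$ times those of $\mathcal A$. Applying this to each $a_s$ and each $w\cdot a$ proves (b).

**(b) ⇒ (c).** This follows from admissibility.

**(c) ⇒ (a).** Fix $t$ and $\alpha$ with $\alpha^\top\mathbf K_t\alpha>0$. Take $p=1$, $g_1=k_t$ and $\Omega=\|\cdot\|_{\star,k_t}$. Let $L$ be $0$ if $\sum_{ij}\alpha_i\alpha_ja(X_i,X_j)\ge1$ and $+\infty$ otherwise. With $h$ as in (5), the constraint is $\langle h,\mathcal Ah\rangle_t\ge1$. The least trace is $1/\|h\|_t^2$ on $\mathcal S$ and $1/\|\Pi_th\|_t^2$ on $\mathcal S_V$. Thus (3) gives $\alpha^\top\mathbf K_t\alpha\le c\,\alpha^\top\mathbf K_t^V\alpha$.

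Attainment follows from compactness, since $\mathcal S_V$ is a closed finite-dimensional cone. ∎

### A.3. Proof of Theorem 3.5

**Upper bound.** Put $D(\xi)=\prod_j(1+(\ell_j^2-1)\xi)$. By partial fractions, $V_N$ is spanned by the functions $(q/D)(S)\,k_0(\cdot,X_i)$ with $\deg q<N$. For $\xi=\sin^2\varphi$, define
$$\chi(\xi)=\operatorname{Re}\prod_j\frac{\cos\varphi+\mathrm i\ell_j\sin\varphi}{\cos\varphi-\mathrm i\ell_j\sin\varphi}=\frac{\operatorname{Re}\prod_j(\cos\varphi+\mathrm i\ell_j\sin\varphi)^2}{D(\xi)} .$$
The numerator is a polynomial in $\xi$ of degree at most $N$, and $|\chi|\le1$ on $[0,1]$. Substituting $z=\mathrm i\tan\varphi$ gives the identity of rational functions
$$\chi\Big(\frac{z^2}{z^2-1}\Big)=\frac12\Big(\prod_j\frac{1+\ell_jz}{1-\ell_jz}+\prod_j\frac{1-\ell_jz}{1+\ell_jz}\Big).$$

Let $t\notin\{0,t_1,\dots,t_N\}$, $\ell=\sqrt{1+t(\kappa-1)}$ and $\eta=2B(\ell)/(1+B(\ell)^2)$. Taking $z=1/\ell$ shows that $1-\eta\chi$ vanishes at the zero of $1+(\ell^2-1)\xi$. Hence
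$$\frac{1-\eta\chi(\xi)}{1+(\ell^2-1)\xi}=\frac{q(\xi)}{D(\xi)}\quad\text{with }\deg q<N .$$
For $h$ as in (5), it follows that
$$h-\eta\chi(S)h\in V_N.\tag{7}$$
Since $\chi(S)$ commutes with $G_t$, we have $\|\chi(S)h\|_t\le\|h\|_t$. By (5),
$$\mathbf K_t^{V_N}\succeq(1-\eta^2)\mathbf K_t=\Big(\frac{1-B(\ell)^2}{1+B(\ell)^2}\Big)^2\mathbf K_t\succeq c_N^{-1}\mathbf K_t.\tag{8}$$
The excluded values of $t$ follow by continuity.

**An example with equality in (8).** As $\varphi$ goes from $0$ to $\pi/2$, the argument of the product defining $\chi$ increases from $0$ to $N\pi$. So there are $0=\xi_0<\dots<\xi_N=1$ with $\chi(\xi_l)=(-1)^l$. Define $v\in\mathbb R^{N+1}$ by
$$v_l^2=D(\xi_l)\Big/\prod_{l'\ne l}|\xi_l-\xi_{l'}| .$$
Then
$$\sum_lv_l^2\,\chi(\xi_l)\frac{q(\xi_l)}{D(\xi_l)}=0\qquad\text{for }\deg q<N,\tag{9}$$
because the sum is, up to sign, an $N$-th divided difference of $q$.

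Take $\mathcal X=\mathbb R^{N+1}$, $S=\operatorname{Diag}(\xi_l)$, the linear kernels $k_t(x,y)=x^\top G_t^{-1}y$, and the single input $v$. Put $F(t)=v^\top G_t^{-1}v$. By (9), $\chi(S)h$ is orthogonal to $V_N$ in $\mathcal H_t$, so the vector in (7) is the projection of $h$. Since $\chi(S)^2=I$,
$$R(t):=\mathbf K_t^{V_N}=\Big(\frac{1-B(\ell)^2}{1+B(\ell)^2}\Big)^2F(t).$$
Thus $R=F$ at the $N$ nodes, and $R=F/c_N$ at $N+1$ points that interlace them.

Say that a function has *type $(N-1,N)$* if it is a ratio of polynomials of degrees at most $N-1$ and $N$, with denominator positive on $[0,1]$. In a basis of $V_N$, we have $R(t)=e^\top\boldsymbol\Gamma_t^{-1}e$, where $e$ is the evaluation vector and the Gram matrix $\boldsymbol\Gamma_t$ is affine in $t$. So $R$ has type $(N-1,N)$.

**Lower bound.** Take the direct sum of $n$ copies of this example, with $X_i$ equal to $v$ in block $i$ and zero elsewhere. Then $\mathbf K_t=F(t)\mathbf I_n$, and the RKHS has dimension $n(N+1)$. Enlarging $V$ cannot increase $c(V)$. We may therefore assume that $V=\{u:z^\top u=0\}$ for some $z=(z_1,\dots,z_n)\neq0$.

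The orthogonal complement of $V$ in $\mathcal H_t$ is spanned by $(G_t^{-1}z_i)_i$. Write $d_l=1+t(\kappa-1)\xi_l$. The least eigenvalue of $\mathbf K_t^V$ is then
$$\Lambda(t)=F(t)-\frac{\sum_i(v^\top G_t^{-1}z_i)^2}{\sum_iz_i^\top G_t^{-1}z_i}
=\frac{\sum_i\sum_{l<l'}(v_lz_{il'}-v_{l'}z_{il})^2/(d_ld_{l'})}{\sum_i\sum_lz_{il}^2/d_l},$$
where the second equality is Lagrange's identity. Multiplying the numerator and denominator by $\prod_ld_l$ shows that $\Lambda$ has type $(N-1,N)$.

Suppose that $c(V)<c_N$, and choose $1<\vartheta<c_N/c(V)$. Since $F/c(V)\le\Lambda\le F$, the function $\Lambda-\vartheta R$ is negative at the $N$ nodes and positive at the $N+1$ interlacing points. It therefore has at least $2N$ zeros. Its numerator is a non-zero polynomial of degree at most $2N-1$, which is a contradiction. ∎

### A.4. Proof of Corollary 3.6

In (1), the loss is non-negative and $\Omega(ca)\le c^2\Omega(a)$ for $c\ge1$. Theorems 3.3 and 3.5 give $J_{V_N}\le c_N^2J^\star$. By (4), $Z_N\le\varepsilon/16$. By convexity, $((1+Z)/(1-Z))^4\le1+16Z$ on $[0,1/16]$, so $c_N^2\le1+\varepsilon$.

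Now let $\lambda_{\rm low2},\lambda_{\rm up2}>0$. All the RKHS norms involved are equivalent. The objective, with the constraints included, is therefore proper, lower semicontinuous and strongly convex on pairs of Hilbert–Schmidt operators. This gives existence and uniqueness, and
$$\sum_s\lambda_{s2}\|\widehat a_s-a_s^\star\|_{F,k_s}^2\le J_{V_N}-J^\star\le\varepsilon J^\star.$$
We conclude with $|a(x,x)|\le k_s(x,x)\|a\|_{F,k_s}$. ∎

### A.5. Proof of Theorem 3.7

Corollary 3.6 gives the upper bound, so it suffices to prove the lower bound for the fixed weights. Fix $1<\kappa'<\kappa$ and an interval $[\zeta,\zeta\kappa']\subset(1,\kappa)$. Below, $\delta>0$ is a constant that may change from line to line. It depends only on the kernels, the inputs and this interval. Let $V$ be any dictionary and put $N=\lfloor\dim V/n\rfloor$.

**Step 1: comparison with a scalar measure.** For $\varrho>0$, the functions $\omega\mapsto e^{\mathrm i\varrho\,\omega\cdot X_i}$ are linearly independent on the unit sphere. To see this, choose orthonormal vectors $e,e'$ such that the numbers $e\cdot X_i$ are distinct. A linear relation on the circle $\omega=e'\cos z+e\sin z$ extends to complex $z$. At $z=-\mathrm iy$, the $i$-th exponential has modulus $\exp(\varrho\,(e\cdot X_i)\sinh y)$. Letting $y\to\infty$ forces every coefficient to vanish. By continuity, the Gram matrices of these functions on the sphere are uniformly positive definite for $\varrho$ in any compact subset of $(0,\infty)$.

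The operator $T=G_1$ is the Fourier multiplier $\big((1+\theta_1^2|\omega|^2)/(1+\theta_0^2|\omega|^2)\big)^\beta$. As a function of $|\omega|$, this is a diffeomorphism from $(0,\infty)$ onto $(1,\kappa)$. Integrating in polar coordinates, we get for continuous real functions $h_i$ on $[1,\kappa]$
$$\Big\|\sum_ih_i(T)k_0(\cdot,X_i)\Big\|_0^2\ge\delta\sum_i\int_0^1h_i\big(\zeta(1+(\kappa'-1)\xi)\big)^2\,d\mu(\xi),\tag{10}$$
where $d\mu=\frac8\pi\sqrt{\xi(1-\xi)}\,d\xi$. Here we used that $\mu$ has a bounded density.

**Step 2: some kernel section is far from $V$.** We have $k_t(\cdot,X_i)=(1-t+tT)^{-1}k_0(\cdot,X_i)$, and
$$1-t+t\zeta(1+(\kappa'-1)\xi)=(1-t+t\zeta)\big(1+(\ell^2-1)\xi\big).$$
The first factor lies in $[1,\kappa]$, and $\ell$ runs through $[1,\sqrt{\kappa'}]$ as $t$ runs through $[0,1]$. The Stieltjes transform of the semicircle law gives $\int(1+(\ell^2-1)\xi)^{-1}d\mu=4/(1+\ell)^2$. By partial fractions, and continuity when $\ell=\ell'$,
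$$\int\frac{d\mu(\xi)}{(1+(\ell^2-1)\xi)(1+(\ell'^2-1)\xi)}=\frac{8}{(1+\ell)(1+\ell')(\ell+\ell')}.\tag{11}$$

Choose $y_0,\dots,y_N\in[1,\sqrt{\kappa'}]$ maximizing $\prod_{j<l}|y_j-y_l|/(y_j+y_l)$. Each $y_j$ maximizes the product when the others are fixed, so
$$\prod_{l\ne j}\Big(\frac{y_j-y_l}{y_j+y_l}\Big)^2\ge Z_N(\kappa'),$$
with the convention $Z_0=1$. For $\mathbf C=(1/(y_j+y_l))_{jl}$, Cauchy's determinant formula gives
$$(\mathbf C^{-1})_{jj}=2y_j\prod_{l\ne j}\Big(\frac{y_j+y_l}{y_j-y_l}\Big)^2\le\frac{2\sqrt\kappa}{Z_N(\kappa')}.$$
Hence $\lambda_{\min}(\mathbf C)\ge1/\operatorname{tr}\mathbf C^{-1}\ge\delta Z_N(\kappa')/(N+1)$.

Let $\tau_j$ be the value of $t$ for which $\ell=y_j$. By (10) and (11), the Gram matrix in $\mathcal H_0$ of the $n(N+1)$ functions $k_{\tau_j}(\cdot,X_i)$ has least eigenvalue at least $\delta Z_N(\kappa')/(N+1)$.

Since $\dim V<n(N+1)$, some combination of these functions with a unit coefficient vector is orthogonal to $V$ in $\mathcal H_0$. By Cauchy–Schwarz, its squared norm is at most $\sum_{i,j}\operatorname{dist}_0(k_{\tau_j}(\cdot,X_i),V)^2$. So there are $i$ and $t$ with
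$$\operatorname{dist}_0(k_t(\cdot,X_i),V)^2\ge\delta Z_N(\kappa')/(N+1)^2 .$$
By continuity, and after halving $\delta$, we may take $0<t<1$. Using $\|\cdot\|_t\ge\|\cdot\|_0$, (4), (5) and $(\mathbf K_t)_{ii}\le(\mathbf K_0)_{ii}$, we obtain
$$\frac{(\mathbf K_t)_{ii}}{(\mathbf K_t^V)_{ii}}\ge1+\frac{\delta\,e^{-\gamma(\kappa')N}}{(N+1)^2}.\tag{12}$$

**Step 3: a residual vector that detects the gap.** Put $\tau=t/(1-t)$. Let $u$ be a multiple of $k_t(\cdot,X_i)$ with $\|u\|_1^2=\tau/2$. Take $r_i=u(X_i)^2>0$ and all other residuals zero. The pair $(u\otimes u,u\otimes u)$ is feasible, so
$$0<J^\star\le\|u\|_0^2+\|u\|_1^4=\frac{r_i}{(1-t)(\mathbf K_t)_{ii}}-\frac{\tau^2}4 .$$

We may assume $J_V<\infty$. By the triangle inequality, $J_V$ is at least the minimum of $\|a\|_{\star,k_0}+\|a\|_{F,k_1}^2$ over $a\in\mathcal S_+(V)$ with $a(X_i,X_i)\ge r_i$. Take a basis of $V$, with Gram matrices $\boldsymbol\Gamma_0,\boldsymbol\Gamma_1$ and evaluation vector $e\ne0$ at $X_i$. Slater's condition holds, so the optimal coefficient matrix satisfies
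$$(\boldsymbol\Gamma_0+2\boldsymbol\Gamma_1\mathbf B\boldsymbol\Gamma_1-\lambda ee^\top)\mathbf B=0$$
for some multiplier $\lambda$. The first factor is a positive definite matrix minus a matrix of rank at most one, so its kernel has dimension at most one. The minimizer is therefore $v\otimes v$ for some $v\in V$.

Now $r_i\le v(X_i)^2\le(\mathbf K_t^V)_{ii}\|v\|_t^2$ and $\|v\|_1^4\ge\tau\|v\|_1^2-\tau^2/4$. Hence
$$J_V\ge\frac{r_i}{(1-t)(\mathbf K_t^V)_{ii}}-\frac{\tau^2}4 .$$
Comparing the two bounds gives $J_V/J^\star\ge(\mathbf K_t)_{ii}/(\mathbf K_t^V)_{ii}$.

If $V$ has relative accuracy $\varepsilon$, then (12) yields
$$\gamma(\kappa')N+2\log(N+1)\ge\log(\delta/\varepsilon).$$
Thus $\liminf_{\varepsilon\to0}M(\varepsilon)/\log(1/\varepsilon)\ge n/\gamma(\kappa')$. Letting $\kappa'\uparrow\kappa$ concludes. ∎

### A.6. Proof of Theorem 3.8

**(a)** Orthogonality refers to $\mathcal H_0$. For a finite-dimensional subspace $W$ and $\mathbf t\in[0,1]^N$, put
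$$\mathcal K(\mathbf t,W)=G_{t_1}^{-1}\cdots G_{t_N}^{-1}\,(W+SW+\dots+S^{N-1}W).$$
This space can only grow when a node is added. For $W=\operatorname{span}\{k_0(\cdot,X_i)\}_i$, it equals $V(\mathbf t)$ by partial fractions.

We prove the following claim by induction on $N$. *If $\dim U\le N$, then for every $W$ there are $\mathbf t\in[0,1]^N$ and a linear map $P:U\to\mathcal K(\mathbf t,W)$ that is contractive for both norms and satisfies $Pu-u\perp W$.*

The case $U=\{0\}$ is trivial. Otherwise, let $\mathcal P$ be the affine set of linear maps $P:U\to\mathcal H_0$ with $Pu-u\perp W$ for all $u$. The maps in $\mathcal P$ that contract both norms form a non-empty closed convex set. Let $P_0$ be its element of least Hilbert–Schmidt norm with respect to $\|\cdot\|_0$.

Let $\boldsymbol\Gamma_j(P)$ be the Gram matrix in $\mathcal H_j$ of the images of a fixed basis of $U$. It is convex in $P$ for the PSD order. Hence the set
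$$\{(\boldsymbol\Gamma_0(P)+\mathbf R_0,\ \boldsymbol\Gamma_1(P)+\mathbf R_1):\ P\in\mathcal P,\ \mathbf R_0,\mathbf R_1\succ0\}$$
is open and convex. By the minimality of $P_0$, it does not contain $(\boldsymbol\Gamma_0(P_0),\boldsymbol\Gamma_1(P_0))$. Separation gives PSD matrices $C_0,C_1$, not both zero, such that $P_0$ minimizes $\sum_j\operatorname{tr}(C_j\boldsymbol\Gamma_j(P))$ over $\mathcal P$.

Diagonalize $C_0$ and $C_1$ simultaneously on the range of their sum. The functional becomes a non-empty sum $\sum_l\|Pu_l\|_{\tau_l}^2$ with linearly independent $u_l\in U$. Therefore $v=P_0u_1$ minimizes $\|\cdot\|_{\tau_1}$ on $u_1+W^\perp$, which means that $G_{\tau_1}v\in W$.

Let $U'$ be a complement of $\mathbb Ru_1$ in $U$, and put
$$W'=W+\operatorname{span}(v,Sv)\subset G_{\tau_1}^{-1}(W+SW).$$
The induction hypothesis, applied to $P_0U'$ and $W'$, gives nodes $\mathbf t'$ and a map $P'$. Define $Pu_1=v$ and $P=P'P_0$ on $U'$.

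The map $P'$ preserves both inner products with $v$ and increases neither norm. Expanding the squares gives $\|Pu\|_j\le\|P_0u\|_j\le\|u\|_j$ on all of $U$. Moreover $P\in\mathcal P$, and its range lies in $\mathcal K((\tau_1,\mathbf t'),W)$. This proves the claim.

Take $W=\operatorname{span}\{k_0(\cdot,X_i)\}_i$. The map $P$ preserves the values at the inputs and contracts every norm $\|\cdot\|_t$. The tuple $\tilde a_s=(P\otimes P)a_s$ therefore has the stated properties.

**(b)** The solution exists and is unique by Corollary 3.6. Slater's condition gives multipliers for the $2n$ coverage constraints. Fix $s\in\{\rm low,up\}$. Apart from the nuclear norms, the Lagrangian is differentiable in $\mathcal A_s$, with a Hilbert–Schmidt gradient $R_s$ at the solution.

Let $e$ be a unit eigenvector of $\mathcal A_s^\star$ with positive eigenvalue. Subtracting a small multiple of $e\otimes e$ keeps the operator PSD, so it cannot decrease the Lagrangian. Since $\|e\|_0\le1$, this gives
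$$\langle e,R_se\rangle\le\lambda_{\rm pen1}-\lambda_{s1}<0 .$$
As $R_s$ is compact, only finitely many orthonormal vectors can satisfy this inequality. Both operators thus have finite rank. Part (a) provides a minimizer in $\mathcal S_+(V(\mathbf t))^2$, and uniqueness concludes. ∎

### A.7. Proof of Proposition 3.9

For $0<t<1$, the squared norm $\|\cdot\|_t^2/(1-t)$ increases with $t$. Hence $(1-t)\mathbf K_t$ and $(1-t)\mathbf K_t^V$ are non-increasing in $t$ and bounded by $\mathbf K_0$. The matrices $\mathbf K_t$ with $0<t<1$ share one null space. For small $\delta$, we therefore have
$$(1-t)\mathbf K_t\preceq(1+\varepsilon)(1-\delta)\mathbf K_\delta\qquad(0<t\le\delta),\tag{13}$$
together with the symmetric inequality near $t=1$.

After rescaling, the pair $(k_\delta,k_{1-\delta})$ satisfies Assumption 3.4 with $\kappa=\delta^{-2}$. Let $V$ be spanned by the dictionary $V_N$ of this pair and the functions $k_0(\cdot,X_i)$ and $k_1(\cdot,X_i)$. Theorem 3.5 gives $\mathbf K_t\preceq c_N\mathbf K_t^V$ on $[\delta,1-\delta]$, and $\mathbf K_t=\mathbf K_t^V$ at $t=0,1$. For $0<t\le\delta$, (13) and monotonicity give
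$$(1-t)\mathbf K_t\preceq(1+\varepsilon)c_N(1-\delta)\mathbf K_\delta^V\preceq(1+\varepsilon)c_N(1-t)\mathbf K_t^V .$$
The other end is symmetric. By (4), $c(V)\le(1+\varepsilon)^2$ for some $N=O(\log\frac1\delta\log\frac1\varepsilon)$. Adjusting $\varepsilon$ proves the first claim.

For Gaussian kernels, put $x=\frac{\delta}{1-\delta}\,\hat k_0/\hat k_1$. For $0<\eta\le1$,
$$\hat k_0-(1-\delta)\hat k_\delta=\hat k_0\,\frac{x}{1+x}\le\hat k_0\,x^\eta,$$
and the right side is integrable when $\eta$ is small enough. Thus $\|\mathbf K_0-(1-\delta)\mathbf K_\delta\|=O(n\delta^\eta)$, and similarly at $t=1$. So (13) holds with $\log(1/\delta)=O(\log(n/(\varepsilon\lambda_{\min})))$. ∎

### A.8. Proof of Proposition 3.10

We check the hypothesis of Lemma A.1. Choose a basis $\mathbf u=(u_1,\dots,u_D)$ of $U$ in which the coefficient matrices $\mathbf C_j$ of the tensors $C_j$ sum to the identity. On $\mathcal H_0^D$, put $\mathbb T=\sum_j\mathbf C_j\otimes T_j$, so that $I\preceq\mathbb T\preceq\kappa I$. With $\mathbf v=(Pu_l)_l$ and $\|\mathbf v\|_{\mathbb T}^2=\langle\mathbf v,\mathbb T\mathbf v\rangle$,
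$$\sum_j\operatorname{tr}(C_jQ_j(P))=\|\mathbf v\|_{\mathbb T}^2-c\|\mathbf u\|_{\mathbb T}^2 .$$

For this norm, a linear combination of evaluations of the components at the inputs has representer $\mathbf h=\mathbb T^{-1}\mathbf y$, with $\mathbf y\in W_1^D$. As in the analysis of conjugate gradients, Chebyshev polynomials give a polynomial $q$ of degree less than $N$ with
$$|1-\lambda q(\lambda)|\le\eta:=\frac{2\rho^N}{1+\rho^{2N}}\qquad\text{on }[1,\kappa].$$
Then $q(\mathbb T)\mathbf y\in W_N^D$ and $\|\mathbf h-q(\mathbb T)\mathbf y\|_{\mathbb T}\le\eta\|\mathbf h\|_{\mathbb T}$.

Since $(1-\eta^2)^{-1}=c$, the argument of (5) and (6) gives $\mathbf v\in W_N^D$ with $Ev_l=Eu_l$ for all $l$ and $\|\mathbf v\|_{\mathbb T}^2\le c\|\mathbf u\|_{\mathbb T}^2$. Lemma A.1 therefore applies. The passage from $P$ to symbols is as in Section A.2, with $\mathcal H_0$ in place of $\mathcal H_{k_+}$.

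For stationary kernels, the $T_j$ are Fourier multipliers, and the dimension bound counts the monomials of degree less than $N$ in $T_1,\dots,T_m$. ∎
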